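# A Sharp Tractability Threshold for Data-driven Self-triggered Control from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-triggered controller lets its sensor sleep for as long as the state can be predicted to a given tolerance. When a linear plant is known only through noisy offline data, the longest safe sleeping time is defined by a nonconvex problem, because the same unknown matrix acts at every step. This paper determines when that time can be matched in polynomial time, up to a constant factor in the Euclidean tolerance. For full-rank input-state data with a quadratic noise bound, the answer is expressed by a loop gain $\theta$ computed from the data.

Suppose first that there is no online noise. If $\theta<1$, a semidefinite triggering law loses a factor of at most $3\sqrt3/(1-\theta)$, for all dimensions and horizons. Conversely, unless P = NP, the worst-case factor of any polynomial-time law grows at least like $(1-\theta)^{-1/2}$, up to logarithms. A constant factor is then achievable on the class $\theta\le\bar\theta$ if and only if $\bar\theta<1$. For $\bar\theta>1$, even a small power of the state dimension is unattainable. With online noise, the positive result persists with a constant that also depends on the conditioning of the data.

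## I. Introduction

Data-driven control designs feedback laws from recorded trajectories. For exact data, the Fundamental Lemma [2] represents every trajectory of a linear plant and leads to explicit design formulas [3]. Noisy data only confine the plant to a set of consistent models. Under a quadratic noise bound this set is a matrix ellipsoid, and one-step quadratic inequalities can be verified over it without conservatism [4], [5].

In networked systems, however, one step is not enough. A self-triggered controller decides at each sampling time how long the sensor may stay off [6], so it must predict many steps ahead. Liu, Sun, Wang, Bullo and Chen [1] did this without a model. They computed a predicted trajectory from offline data and bounded its error, using a norm maximization problem in the state feedback case. Their offline data are exact.

Several methods give guaranteed multi-step predictions from noisy data. Some build a separate uncertainty set for each number of steps [7], [8], or learn a separate predictor for each [9], [10]. Others propagate a set one step at a time [11]. These relaxations do not enforce that one and the same plant generates the whole trajectory. To our knowledge, none of them has a dimension-free guarantee relative to the longest sleeping time that the data justify.

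This paper asks when such a guarantee is possible. The answer is stated in terms of the loop gain $\theta$ of Definition 1, which measures how strongly the model error feeds back on itself. There are three contributions.

- **c1)** For $\theta<1$, a polynomial-time triggering law is shown to be optimal up to a factor in the tolerance that depends on neither the dimension nor the horizon. With online noise, the factor also depends on a condition number of the data.
- **c2)** Unless P = NP, the best possible factor diverges as $\theta\uparrow1$. Without online noise, the value $1$ is therefore the exact threshold for constant-factor approximation.
- **c3)** Above the threshold, a factor polynomial in the state dimension is shown to be NP-hard. This holds even if the consistent state matrices form a spectral-norm ball of stable matrices.

*Notation:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_*$ the nuclear norm. A contraction is a real matrix of norm at most one. The standard basis vectors are $\mathbf e_i$. For a linear map $\mathcal M$ from matrices to vectors, $\|\mathcal M\|:=\max_{\|\Delta\|\le1}\|\mathcal M(\Delta)\|$. For a compact set $\mathcal S$, $\operatorname{rad}\mathcal S:=\min_c\max_{x\in\mathcal S}\|x-c\|$. A sequence $(H_j)_{j\ge0}$ is identified with the power series $H=\sum_jH_j\lambda^j$, and $\|H\|_W:=\sum_j\|H_j\|$. This norm is submultiplicative.

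## II. Preliminaries and Problem Formulation

### A. Networked control systems

Consider the plant and sensor

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \zeta_{t_\ell}=x_{t_\ell}+n_{t_\ell},\tag{1}$$

where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $\|w_t\|\le\bar w$ and $\|n_t\|\le\bar n$. We say there is *no online noise* if $\bar w=\bar n=0$. At a triggering time $t_\ell$, the controller receives $\zeta_{t_\ell}$, plans $L$ inputs, and chooses $t_{\ell+1}\le t_\ell+L$. The plan may come from a predictive controller or from a zero-order hold.

**Assumption 1** (*Pre-collected data*). The pair $(A,B)$ is unknown. A recorded trajectory gives $X_-=[x^p_0\cdots x^p_{N-1}]$, $X_+=[x^p_1\cdots x^p_N]$ and $U_-=[u^p_0\cdots u^p_{N-1}]$. The matrix $Z=[X_-^\top\ U_-^\top]^\top$ has full row rank. The noise $W=X_+-[A\ B]Z$ satisfies $WW^\top\preceq\Omega$ for a known $\Omega$.

Let $\Sigma$ be the set of all $[A\ B]$ satisfying this bound. Define

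$$[\hat A\ \hat B]=X_+Z^\top(ZZ^\top)^{-1},\qquad \hat W=X_+-[\hat A\ \hat B]Z,$$

$$E=(\Omega-\hat W\hat W^\top)^{1/2},\qquad F=(ZZ^\top)^{-1/2},$$

and let $F_x$ consist of the first $n_x$ columns of $F$. The following description is standard [4], [5].

**Lemma 1.** $\Sigma=\{[\hat A\ \hat B]+E\Delta F:\|\Delta\|\le1\}$.

*Proof.* Put $Y=([A\ B]-[\hat A\ \hat B])F^{-1}$. Since $\hat WZ^\top=0$, we have $WW^\top=\hat W\hat W^\top+YY^\top$. The inequality $YY^\top\preceq E^2$ holds exactly when $Y=E\Delta$ for a contraction $\Delta$. ∎

**Definition 1** (*Loop gain*). With $G_j:=F_x\hat A^{j-1}E$, let

$$\theta_k:=\sum_{j=1}^k\|G_j\|,\qquad \mu_k:=\|F_x\|\sum_{j=1}^{k}\|\hat A^{j-1}E\|.$$

The loop gain is $\theta:=\theta_L$.

The loop gain does not depend on the state coordinates, and it vanishes when $\Omega=0$. Moreover, $\theta_k\le\mu_k\le\operatorname{cond}(F_x)\theta_k$, where $\operatorname{cond}$ is the ratio of the extreme singular values.

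### B. The ideal inter-triggering time

Shift time so that $t_\ell=0$. An *instance* consists of the data, the bounds $\Omega,\bar n,\bar w$, the measurement $\zeta$, the planned inputs $u_0,\dots,u_{L-1}$, and a tolerance $\delta>0$. In statements about running time, all of these are rational.

A trajectory is *admissible* if it obeys (1) with this measurement and these inputs, for one fixed $[A\ B]\in\Sigma$ and some noise within the bounds. Let $\mathcal R_t$ be the set of admissible states at time $t$, and put

$$r_k:=\max_{0\le t\le k}\operatorname{rad}\mathcal R_t,\qquad \tau^*(\delta):=\max\{1\le k\le L:r_k\le\delta\},$$

with $\max\emptyset:=0$. Thus $r_k$ is the smallest worst-case error over $k$ steps of any predictor based on the data and on $\zeta$. No computational restriction is placed on that predictor.

**Definition 2** (*Efficiency*). A triggering law is *$\gamma$-efficient* on a class of instances if its output $\tau$ satisfies, on each of them,

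$$\tau^*(\delta/\gamma)\le\tau\le\tau^*(\delta).$$

The right inequality is necessary for safety. The left one says that the law sleeps at least as long as an ideal law whose tolerance is $\gamma$ times smaller.

## III. Data-driven Self-triggering Below the Threshold

### A. Trajectory prediction

The predicted trajectory is

$$\hat x_0=\zeta,\qquad \hat x_{t+1}=\hat A\hat x_t+\hat Bu_t,\qquad z_t:=F\begin{bmatrix}\hat x_t\\u_t\end{bmatrix}.\tag{2}$$

Its error will be described by the linear maps

$$\mathcal L_t(M):=\sum_{j=0}^{t-1}\hat A^{t-1-j}EMz_j,\qquad \mathcal N_t(V):=\bar n\hat A^tv_0+\bar w\sum_{j=1}^t\hat A^{t-j}v_j .$$

Here $v_0,\dots,v_t\in\mathbb R^{n_x}$ are the diagonal blocks of $V\in\mathbb R^{(t+1)n_x\times(t+1)}$. As $V$ ranges over the contractions, these blocks range independently over the unit ball. Set

$$\phi_k:=\max_{1\le t\le k}\|\mathcal L_t\|,\qquad \nu_k:=\max_{0\le t\le k}\|\mathcal N_t\|,$$

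$$\pi_0:=1,\qquad \pi_s:=\sum_{j=1}^s\|G_j\|\pi_{s-j},\qquad \Gamma_k:=\sum_{s=0}^{k-1}\pi_s .$$

Summing the recursion gives $\Gamma_k\le1+\theta_k\Gamma_k$. Hence $\Gamma_k\le1/(1-\theta_k)$ whenever $\theta_k<1$.

The prediction error is a polynomial of high degree in $\Delta$. The next lemma rests on a consequence of time invariance: each of its noise-free terms is a value of an earlier first-order map at another constant matrix.

**Lemma 2.** Let Assumption 1 hold.

(i) Every admissible trajectory satisfies $\|x_t-\hat x_t\|\le\Gamma_k(\phi_k+\mu_k\nu_k)+\nu_k$ for $0\le t\le k$.

(ii) We have $r_k\ge\nu_k$. For every $c\in(0,1]$ with $c\theta_k<1$,

$$r_k\ge c\,\frac{1-2c^2\theta_k^2}{1-c^2\theta_k^2}\,\phi_k .\tag{3}$$

*Proof.* Parametrize the plant as in Lemma 1. Put $\tilde x_t=x_t-\hat x_t$ and $p_t=\Delta(z_t+F_x\tilde x_t)$. Then $\tilde x_{t+1}=\hat A\tilde x_t+Ep_t+w_t$, so

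$$\tilde x_t=d_t+\sum_{j<t}\hat A^{t-1-j}Ep_j,\qquad d_t:=-\hat A^tn_0+\sum_{j<t}\hat A^{t-1-j}w_j .$$

The largest possible value of $\|d_t\|$ is $\|\mathcal N_t\|$. Substitution gives

$$p_t=\Delta\Big(z_t+F_xd_t+\sum_{j=1}^tG_jp_{t-j}\Big).$$

Its solution is $p_t=\sum_{s=0}^tD_s(z_{t-s}+F_xd_{t-s})$, where $D_0=\Delta$ and $D_s=\Delta\sum_{j=1}^sG_jD_{s-j}$. Exchanging the order of summation yields

$$\tilde x_t=\sum_{s=0}^{t-1}\mathcal L_{t-s}(D_s)+\sum_{j<t}\hat A^{t-1-j}E\sum_{s=0}^jD_sF_xd_{j-s}+d_t .\tag{4}$$

By induction, $\|D_s\|\le\pi_s$. The three terms in (4) are therefore bounded by $\Gamma_k\phi_k$, $\Gamma_k\mu_k\nu_k$ and $\nu_k$. This proves (i).

For $\Delta=0$, both $\hat x_t+d_t$ and $\hat x_t-d_t$ lie in $\mathcal R_t$. Hence $r_k\ge\nu_k$.

Now take zero online noise, and choose $t\le k$ and a contraction $\Delta$ with $\|\mathcal L_t(\Delta)\|=\phi_k$. The part of (4) of degree $m$ in $\Delta$ is

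$$\sum_{j_1+\dots+j_{m-1}<t}\mathcal L_{t-j_1-\dots-j_{m-1}}\big(\Delta G_{j_1}\Delta\cdots G_{j_{m-1}}\Delta\big),$$

and its norm is at most $\theta_k^{m-1}\phi_k$. The radius of $\mathcal R_t$ is at least half the distance between the states produced by $c\Delta$ and $-c\Delta$. Even degrees cancel in this difference, so

$$r_k\ge c\phi_k-\sum_{i\ge1}c^{2i+1}\theta_k^{2i}\phi_k ,$$

which is (3). ∎

It remains to compute the norms of $\mathcal L_t$ and $\mathcal N_t$. For a linear map $\mathcal M(\Delta)=\mathbf M\operatorname{vec}\Delta$, define

$$\operatorname{sdp}(\mathcal M)^2:=\min\big\{\operatorname{tr}P+\operatorname{tr}Q:\ P,Q\succeq0,\ \ \mathbf M^\top\mathbf M\preceq I\otimes P+Q\otimes I\big\}.\tag{5}$$

The next lemma is a known form of the little noncommutative Grothendieck inequality; see [12], [13] and [14, Theorem 3]. We derive it from the following theorem of Haagerup and Musat [12]. If $\sum_iY_iY_i^\top\preceq I$ and $\sum_iY_i^\top Y_i\preceq I$, then for all matrices $C_i$ and independent uniform signs $\epsilon_i$,

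$$\sum_i\operatorname{tr}(C_i^\top Y_i)\le\sqrt3\;\mathbb E\Big\|\sum_i\epsilon_iC_i\Big\|_* .\tag{6}$$

**Lemma 3.** $\|\mathcal M\|\le\operatorname{sdp}(\mathcal M)\le\sqrt3\,\|\mathcal M\|$.

*Proof.* For feasible $P,Q$ and a contraction $\Delta$,

$$\|\mathcal M(\Delta)\|^2\le\operatorname{tr}(P\Delta\Delta^\top)+\operatorname{tr}(Q\Delta^\top\Delta)\le\operatorname{tr}P+\operatorname{tr}Q .$$

Problem (5) is strictly feasible. By duality, its value is $s=\sum_i\|y_i\|^2$, where $y_i=\mathcal M(Y_i)$ for some $Y_i$ as in (6). Apply (6) with $C_i=\mathcal M^*(y_i)$. Since $\|\mathcal M^*(y)\|_*\le\|\mathcal M\|\|y\|$, we obtain

$$s\le\sqrt3\,\|\mathcal M\|\;\mathbb E\Big\|\sum_i\epsilon_iy_i\Big\|\le\sqrt3\,\|\mathcal M\|\sqrt s .\qquad∎$$

For a map $\mathcal M(\Delta)=E\Delta z$, the choice $P=0$, $Q=\|E\|^2zz^\top$ shows that $\operatorname{sdp}(\mathcal M)=\|E\|\|z\|$.

### B. Self-triggering mechanism

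Define $\hat\phi_k$ and $\hat\nu_k$ like $\phi_k$ and $\nu_k$, with $\operatorname{sdp}(\cdot)$ in place of the norm. The triggering law is

$$b_k:=\Gamma_k(\hat\phi_k+\mu_k\hat\nu_k)+\hat\nu_k,\qquad \tau:=\max\{1\le k\le L:b_k\le\delta\}.\tag{7}$$

**Algorithm 1** (*Self-triggered control from noisy data*).

1. Offline, compute $\hat A,\hat B,E,F$, and $\Gamma_k,\mu_k,\hat\nu_k$ for $k\le L$.
2. At time $t_\ell$, receive $\zeta_{t_\ell}$, plan $L$ inputs, and compute (2).
3. Solve (5) for $\mathcal L_1,\mathcal L_2,\dots$, and obtain $\tau$ from (7).
4. Apply the first $\tau$ inputs, set $t_{\ell+1}=t_\ell+\tau$, and return to step 2.

Conditions ensuring $\tau\ge1$ are given in Theorem 2.

**Theorem 1.** Let Assumption 1 hold. Whenever (7) returns $\tau\ge1$, every admissible trajectory satisfies $\|x_t-\hat x_t\|\le\delta$ for $t\le\tau$. If $\theta<1$, the law is $\gamma$-efficient with

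$$\gamma=\frac{3\sqrt3}{1-\theta}\ \text{ without online noise},\qquad \gamma=\frac{\sqrt3\,(4+\mu_L)}{1-\theta}\ \text{ in general}.$$

If $\theta<1/\sqrt2$ and there is no online noise, one may also take $\gamma=\sqrt3(1+\theta)/(1-2\theta^2)$. The law can be implemented in polynomial time at the cost of an arbitrarily small relative increase in $\gamma$.

*Proof.* By Lemmas 2(i) and 3, $b_k$ bounds the prediction error up to time $k$. This proves the first claim. It also gives $r_k\le b_k$, and hence $\tau\le\tau^*(\delta)$.

Let $\theta<1$. Lemma 2(ii) with $c=1/2$ gives $\phi_k\le3r_k$ and $\nu_k\le r_k$. By Lemma 3,

$$b_k\le\sqrt3\Big(\frac{3+\mu_k}{1-\theta_k}+1\Big)r_k\le\frac{\sqrt3\,(4+\mu_L)}{1-\theta}\,r_k .$$

Without online noise, $\hat\nu_k=0$ and $b_k\le3\sqrt3\,r_k/(1-\theta)$. Taking $c=1$ in (3) gives the third value of $\gamma$. In each case $r_k\le\delta/\gamma$ implies $b_k\le\delta$, so $\tau\ge\tau^*(\delta/\gamma)$.

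There are $O(L)$ semidefinite programs of polynomial size, and their dual feasible sets are bounded with explicit interior points. Upper approximations of the $b_k$ within $\varepsilon\delta$ can thus be computed in polynomial time. Using them replaces $\gamma$ by $\gamma/(1-\varepsilon)$. ∎

**Remark 1.** The proof uses only $\theta_k<1$ to compare $b_k$ with $r_k$. The data therefore determine a critical horizon, the last $k$ with $\theta_k<1$, up to which (7) has an efficiency guarantee. The law remains safe beyond that horizon.

**Theorem 2.** Let Assumption 1 hold. Run Algorithm 1 with the plan $u_t=K\hat x_t$ and the tolerance $\delta=\sigma\|\zeta_{t_\ell}\|+\delta_0$. Suppose that

$$\sigma\ge\|E\|\,\Big\|F\begin{bmatrix}I\\K\end{bmatrix}\Big\|,\qquad \delta_0\ge(1+\mu_1)\hat\nu_1,\qquad \rho:=\|\hat A+\hat BK\|+\sigma<1 .$$

Then $\tau\ge1$ at every triggering time, and

$$\|x_t\|\le\rho^{t/L}\|x_0\|+\frac{\rho\bar n+\delta_0}{1-\rho}\qquad\text{for all }t\ge0 .$$

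*Proof.* We have $b_1=\|E\|\|z_0\|+(1+\mu_1)\hat\nu_1\le\delta$, so $\tau\ge1$. Every predicted state after the initial one has norm at most $\|\hat A+\hat BK\|\|\zeta_{t_\ell}\|$. Theorem 1 then gives

$$\|x_t\|\le\rho(\|x_{t_\ell}\|+\bar n)+\delta_0\qquad\text{for }t_\ell<t\le t_{\ell+1}.$$

Iterate this inequality and use $\ell+1\ge t/L$. ∎

## IV. Data-driven Self-triggering At and Above the Threshold

The condition $\theta<1$ entered Theorem 1 through a geometric series. This section shows that no polynomial-time law can dispense with it, unless P = NP. All instances below have zero planned input and no online noise, so the results also cover zero-order hold.

### A. Realizing a feedback loop by data

Let $H=\sum_{j=3}^mH_j\lambda^j$ with $H_j\in\mathbb R^{p\times p}$, and let $f=\sum_{j=1}^mf_j\lambda^j$ with $f_j\in\mathbb R^p$. Let $\Pi$ be a coordinate projection. For each $p\times p$ contraction $\Delta$, the loop

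$$y=f+H\Delta\Pi y\tag{8}$$

has a unique solution. Let $\mathcal Y_t$ be the set of values of $y_t$ as $\Delta$ varies, and put $\varrho_k:=\max_{t\le k}\operatorname{rad}\mathcal Y_t$.

**Lemma 4.** Suppose that $\|(I-\Pi H\Delta)^{-1}\|_W\le C$ for all contractions $\Delta$. From $H,f,\Pi,C$ and $\varepsilon>0$ one can construct, in polynomial time, data satisfying Assumption 1 and a measurement $\zeta$ such that:

- $n_x=(m+2)p$, and $\Omega$ is a multiple of the identity;
- every consistent $A$ is Schur stable;
- $\theta_k\le\|\Pi H\|_W+\varepsilon$ and $|r_k-\varrho_k|\le\varepsilon$ for all $k$.

If $\Pi=I$, the consistent matrices $A$ form a spectral-norm ball, and $\mu_k=\theta_k$.

*Proof.* Split the state into blocks $\xi_0,\dots,\xi_{m+1}\in\mathbb R^p$. Define a nilpotent matrix $A_0$ by

$$\xi_0^+=0,\quad \xi_j^+=\xi_{j+1}+H_{j+2}\xi_0\ \ (1\le j<m),\quad \xi_m^+=0,\quad \xi_{m+1}^+=\xi_1 .$$

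Let $\zeta_0=(0,f_1,\dots,f_m,0)$, and let $J_{\rm in}$ and $J_{\rm out}$ embed $\mathbb R^p$ as the first and last block. With $R_0=(I-\lambda A_0)^{-1}$,

$$\lambda J_{\rm out}^\top R_0J_{\rm in}=H,\qquad J_{\rm out}^\top R_0\zeta_0=f .$$

For a small $\kappa>0$, put

$$S=\operatorname{diag}(\kappa^2I,\kappa I,\dots,\kappa I,I),\qquad \Phi=\operatorname{diag}\big(I,\dots,I,\Pi+\kappa(I-\Pi)\big),$$

$$\hat A=SA_0S^{-1},\qquad \zeta=S\zeta_0,\qquad \Omega=\kappa^4I .$$

*Part a: The data.* Take $n_u=n_x$ and $N=2n_x$. For $1\le i\le n_x$, set

$$x^p_{2i-2}=\Phi^{-1}\mathbf e_i,\quad u^p_{2i-2}=0,\quad x^p_{2i-1}=\hat A\Phi^{-1}\mathbf e_i,\quad u^p_{2i-1}=\mathbf e_i,$$

and let $x^p_N=0$. Up to the order of its columns,

$$Z=\begin{bmatrix}\Phi^{-1}&\hat A\Phi^{-1}\\0&I\end{bmatrix}.$$

This matrix is invertible. Hence $\hat W=0$, $E=\kappa^2I$, and the estimated state matrix is indeed $\hat A$. Also $\|F_xx\|=\|Z^{-1}(x,0)\|=\|\Phi x\|$. By Lemma 1, the consistent state matrices are $A=\hat A+\kappa^2\Delta'\Phi$ with $\|\Delta'\|\le1$. For $\Pi=I$ we have $\Phi=I$, which proves the last claim.

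*Part b: The loop gain.* The contractions $\kappa^2S^{-1}$, $\Phi S$ and $S$ are within $\kappa$ of $J_{\rm in}J_{\rm in}^\top$, $J_{\rm out}\Pi J_{\rm out}^\top$ and $J_{\rm out}J_{\rm out}^\top$, respectively. Therefore

$$\theta_k\le\|\Phi SR_0\,\kappa^2S^{-1}\|_W\le\|\Pi H\|_W+2\kappa\|R_0\|_W .$$

*Part c: The trajectories.* The same approximations give $S^{-1}AS=A_1+D$, where

$$A_1=A_0+J_{\rm in}\Delta\Pi J_{\rm out}^\top,\qquad \Delta=J_{\rm in}^\top\Delta'J_{\rm out},\qquad \|D\|\le2\kappa .$$

Every contraction $\Delta$ arises in this way. The series $R_1=(I-\lambda A_1)^{-1}$ satisfies

$$R_1=R_0+\lambda R_0J_{\rm in}\Delta(I-\Pi H\Delta)^{-1}\Pi J_{\rm out}^\top R_0 .$$

Thus $y=J_{\rm out}^\top R_1\zeta_0$ solves (8), and $\|R_1\|_W\le\Lambda:=\|R_0\|_W+C\|R_0\|_W^2$.

Let $R_2=(I-\lambda(A_1+D))^{-1}$. If $4\kappa\Lambda\le1$, a Neumann series gives $\|R_2-R_1\|_W\le4\kappa\Lambda^2$. In particular, the powers of $A$ are summable, so $A$ is Schur stable. Since $x=SR_2\zeta_0$,

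$$\|x_t-J_{\rm out}y_t\|\le5\kappa\Lambda^2\|\zeta_0\|\qquad\text{for all }t .$$

This bounds the Hausdorff distance between $\mathcal R_t$ and $J_{\rm out}\mathcal Y_t$, and hence $|r_k-\varrho_k|$. A rational $\kappa$ of polynomial bit length makes both errors smaller than $\varepsilon$. ∎

Some entries of $H$ and $f$ below are irrational but efficiently computable. In that case, replace $A_0$ and $\zeta_0$ by rational approximations within $\kappa$. The same Neumann series shows that this adds $O(\kappa\Lambda^2(1+\|\zeta_0\|))$ to both errors, so the lemma still applies.

Each reduction ends with the following observation. Suppose that it is NP-hard to distinguish

$$r_k\le s\ \text{ for all }k\qquad\text{from}\qquad r_{k_0}>\gamma s,\tag{9}$$

where $k_0$ is polynomially bounded. With $\delta=\gamma s$ and $L=k_0$, a $\gamma$-efficient law returns $L$ in the first case and less than $L$ in the second. It cannot run in polynomial time unless P = NP. We then say that $\gamma$-efficiency is NP-hard.

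### B. Hardness below and at the threshold

We use two results of Briët, Regev and Saket [15], in the gap form given by their reductions. Both hold over the reals, as noted there.

**(F1)** [15, Theorem 1.2 and Section 5.1] For every $\gamma\in(1,\sqrt2)$, it is NP-hard to distinguish $\|\mathcal M\|\ge1$ from $\|\mathcal M\|\le1/\gamma$, for a given linear map $\mathcal M$ from matrices to vectors.

**(F2)** [15, Theorem 3.1] Let $0<s<1$. For each $d$, let $T_d$ be a linear map from $\mathbb R^d$ to a finite-dimensional normed space $X_d$, with $\|T_dc\|\le\|c\|$ and $\|T_d\mathbf e_j\|=1$. Suppose that $\limsup\|T_dc\|\le s$ along every sequence of unit vectors $c$, of any dimensions, with $\|c\|_4\to0$. Then for every $s'\in(s,1)$ there is a $d$ for which it is NP-hard to distinguish $\|\mathcal F\|\ge1$ from $\|\mathcal F\|\le s'$. Here $\mathcal F$ is a given linear map from a Euclidean space to a finite $\ell_1$-sum of copies of $X_d$.

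**Lemma 5.** For every $\bar\theta>0$ and $1\le\gamma<\sqrt2$, $\gamma$-efficiency is NP-hard on the instances with $\theta\le\bar\theta$.

*Proof.* After padding with zeros, write $\mathcal M(\Delta)=\sum_{i=1}^pM_i\Delta\mathbf e_i$ with $M_i\in\mathbb R^{p\times p}$. Take $\Pi=I$, $f_i=\mathbf e_i$ and $H_{p+3-i}=\eta M_i$ for $1\le i\le p$. Choose $\eta>0$ so that $h:=\|H\|_W$ is small. We may take $C=1/(1-h)$.

We have $(H\Delta f)_t=\eta\mathcal M(\Delta V_t)$, where $V_t$ is a truncated shift matrix and $V_{p+3}=I$. These vectors have norm at most $\eta\|\mathcal M\|$. Since $y-f=(I-H\Delta)^{-1}H\Delta f$,

$$\|y_t-f_t-\eta\mathcal M(\Delta V_t)\|\le\frac{h}{1-h}\,\eta\|\mathcal M\| .$$

Comparing $\Delta$ with $-\Delta$ at $t=p+3$, we obtain

$$\frac{1-2h}{1-h}\,\eta\|\mathcal M\|\le\varrho_k\le\frac{1}{1-h}\,\eta\|\mathcal M\|\qquad\text{for all }k\ge p+3 .$$

Apply (F1) with a factor between $\gamma$ and $\sqrt2$. For sufficiently small $h$ and $\varepsilon/\eta$, Lemma 4 gives (9) with $\theta\le\bar\theta$. ∎

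When $\theta$ is close to one, a pulse circulates many times before it fades. The output can then read many powers of $\Delta$, and the eigenvalues of $\Delta$ act as labels from an alphabet of size about $1/(1-\theta)$.

**Lemma 6.** There is an absolute constant $c_1>0$ with the following property. For every sufficiently large even $q$, $\gamma$-efficiency with $\gamma=c_1\sqrt q\,(\log q)^{-3/2}$ is NP-hard on the instances with $\theta\le1-1/(4q+2)$.

*Proof.* *Part a: A labeling problem.* Let $Y_1,\dots,Y_d$ be independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_{q/2}\}$. Let $X_d$ be the space of $\mathbb R^{q/2}$-valued functions of these variables, with norm $\mathbb E\|\cdot\|_\infty$. Put $T_dc=\sum_jc_jY_j$. Then $\|T_dc\|\le\|c\|$ and $\|T_d\mathbf e_j\|=1$.

If $\|c\|=1$ and $\|c\|_4\to0$, Lindeberg's theorem shows that $T_dc$ converges in law to a centered Gaussian vector with covariance $(2/q)I$. The second moments are bounded, so $\|T_dc\|$ converges to the expected maximum norm of that vector. This is at most $2\sqrt{(\log q)/q}$. Hence (F2) applies with $s'=3\sqrt{(\log q)/q}$.

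The target space of $\mathcal F$ is a weighted $\ell_1$-sum of copies of $\ell_\infty^{q/2}$. Let $n\ge3$ be their number. We can therefore write

$$\|\mathcal Fc\|=\sum_{v=1}^n\max_{1\le i\le q}g_{v,i}^\top c,$$

where each family $\{g_{v,i}\}_{i\le q}\subset\mathbb R^{p'}$ is closed under negation. It follows that

$$\|\mathcal F\|=\max_{i(1),\dots,i(n)}\Big\|\sum_vg_{v,i(v)}\Big\| .$$

By convexity, all real coefficients $\beta_{v,i}$ satisfy

$$\Big\|\sum_{v,i}\beta_{v,i}g_{v,i}\Big\|\le\|\mathcal F\|\max_v\sum_i|\beta_{v,i}| .\tag{10}$$

*Part b: The loop.* Put

$$a=2q+1,\quad \vartheta=1-\frac1a,\quad \omega_i=\frac{2\pi i}a,\quad c_{i,j}=\frac2a\cos(j\omega_i),\quad k_0=an+3 .$$

Discrete orthogonality gives $\sum_{j=1}^ac_{i,j}\cos(j\omega_{i'})=1$ if $i=i'$, and $0$ otherwise, for $1\le i,i'\le q$.

Let $\mathbb R^p=\mathbb R^{2n}\oplus\mathbb R^{p'}$, and let $\Pi$ project onto the first summand. The $g_{v,i}$ lie in the second. Take $f_v=\mathbf e_v$ for $1\le v\le n$, and

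$$H=\vartheta\lambda^n\Pi+q\sum_{v=1}^n\sum_{j=1}^a\sum_{i=1}^q\vartheta^{1-j}c_{i,j}\,g_{v,i}\mathbf e_v^\top\,\lambda^{k_0-v-(j-1)n}.$$

Then $\|\Pi H\|_W=\vartheta$, and we may take $C=a$. With $\Delta_1=\Pi\Delta\Pi$, equation (8) gives $\Pi y_{v+jn}=\vartheta^j\Delta_1^j\mathbf e_v$ for $1\le v\le n$ and $j\ge0$. In particular, $\|\Pi y_t\|\le1$.

Fix $t$. For each $v$, write $v+t-k_0=v'+hn$ with $1\le v'\le n$ and $h\in\mathbb Z$. Then

$$(I-\Pi)y_t=q\sum_{v,i}\beta_{v,i}g_{v,i},\qquad \beta_{v,i}=\vartheta^h\sum_{\substack{1\le j\le a\\ j+h\ge1}}c_{i,j}\,\mathbf e_v^\top\Delta_1^{j+h}\mathbf e_{v'} .\tag{11}$$

*Part c: Lower bound.* Take a maximizing labeling $i(\cdot)$. Let $\Delta_1$ rotate the plane spanned by $\mathbf e_v$ and $\mathbf e_{n+v}$ through the angle $\omega_{i(v)}$, for each $v$. At $t=k_0$ we have $v'=v$, $h=0$ and $\mathbf e_v^\top\Delta_1^j\mathbf e_v=\cos(j\omega_{i(v)})$. So (11) equals $q\sum_vg_{v,i(v)}$, whereas it vanishes for $\Delta=0$. Thus

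$$\varrho_{k_0}\ge q\|\mathcal F\|/2 .$$

*Part d: Upper bound.* Fix any $\Delta$, $t$ and $v$. The sum defining $\beta_{v,i}$ is empty unless $h\ge1-a$, and in that case $\vartheta^h\le3$. For suitable signs $\epsilon_i$,

$$\sum_i|\beta_{v,i}|=\vartheta^h\,\mathbf e_v^\top P(\Delta_1)\mathbf e_{v'},\qquad P(\xi)=\sum_i\epsilon_i\sum_{j\in J}c_{i,j}\xi^{j+h},$$

where $J$ is an interval of at most $a$ integers. Von Neumann's inequality [16] states that $\|P(\Delta_1)\|\le\max_{|\xi|=1}|P(\xi)|$ for every polynomial and every contraction. Moreover,

$$|P(e^{\mathrm i\psi})|\le\sum_{l=1}^{a-1}\frac1a\Big|\sum_{j\in J}e^{\mathrm ij(\psi+2\pi l/a)}\Big| .$$

If the angle $\psi+2\pi l/a$ is at distance $\psi_l$ from $2\pi\mathbb Z$, its term is at most $\min\{1,\pi/(a\psi_l)\}$. The angles are $2\pi/a$ apart, so the total is at most $2+\sum_{l=1}^a1/l\le3+\log a$. By (10),

$$\varrho_k\le1+3q(3+\log a)\|\mathcal F\|\qquad\text{for all }k .$$

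The two cases of (F2) therefore give $\varrho_{k_0}\ge q/2$, or $\varrho_k=O(\sqrt q\,(\log q)^{3/2})$ for all $k$. Lemma 4 with $\varepsilon=1/(2a)$ yields (9), with $\theta\le1-1/(2a)$. ∎

### C. Hardness above the threshold

Beyond $\theta=1$, a second mechanism is available. The loop can have many resonant frequencies, of which a single contraction can excite only a compatible subset. We encode compatibility by a graph and use Zuckerman's theorem [17].

**(F3)** For an $n$-vertex graph with independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge n^{0.9}$ from $\alpha\le n^{0.1}$.

**Lemma 7.** For every $\bar\theta>1$, $n_x^{1/100}$-efficiency is NP-hard on the instances with $\theta\le\bar\theta$. This remains true when the consistent state matrices form a spectral-norm ball.

*Proof.* Let the graph have adjacency matrix $\mathcal A$, and assume that $n$ is large. Put

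$$\beta=n^{-3},\quad R=\frac{400}{\beta^3},\quad \eta=\frac1{4nR},\quad a=2n+1,\quad \omega_i=\frac{2\pi i}a .$$

The unit vectors $h_i=(I+\beta\mathcal A)^{1/2}\mathbf e_i$ satisfy $h_i^\top h_l=\beta\mathcal A_{il}$ for $i\ne l$, and $\|h_i-\mathbf e_i\|\le\beta n$. Let $O_i$ be the plane rotation taking $\mathbf e_i$ to $h_i$. Define

$$M_i=O_i\big((1-\beta)I+\beta\mathbf e_i\mathbf e_i^\top\big).$$

Then $M_i$ is a contraction, $M_i\mathbf e_i=h_i$, and $\|M_i-I\|\le\beta(n+1)$.

*Part a: Resonant vertices are independent.* Fix a contraction $\Delta$, and let $\tilde\Delta=(1-\eta)\Delta$. The matrix $Q_i=(I-\tilde\Delta M_i)^{-1}$ has norm at most $1/\eta$. Call $i$ *resonant* if $\|Q_i\|>R$.

For resonant $i$, there is a unit vector $x$ with $x_i\ge0$ and $\|x-\tilde\Delta M_ix\|<1/R$. It satisfies

$$1-2/R<\|M_ix\|^2\le1-\beta(1-x_i^2).$$

Hence $\|x-\mathbf e_i\|^2\le2(1-x_i^2)<\beta^2/100$, and

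$$\|\mathbf e_i-\tilde\Delta h_i\|\le1/R+2\|x-\mathbf e_i\|\le\beta/4 .$$

If two adjacent vertices $i,l$ were resonant, we would get

$$\sqrt2=\|\mathbf e_i-\mathbf e_l\|\le\|h_i-h_l\|+\beta/2=\sqrt{2-2\beta}+\beta/2<\sqrt2 .$$

So the resonant vertices form an independent set.

*Part b: The loop.* Consider the Fejér kernel $\chi(\omega)=|a^{-1}\sum_{j=0}^{a-1}e^{\mathrm ij\omega}|^2$, and put $\chi_i(\omega)=\chi(\omega-\omega_i)+\chi(\omega+\omega_i)$ for $1\le i\le n$. These are nonnegative even trigonometric polynomials of degree less than $a$, with $\sum_i\chi_i=1-\chi\le1$. The function $\chi_i$ equals $1$ at $\omega_i$ and $0$ at the other $\omega_l$. The absolute values of its coefficients sum to at most $2$.

Define the real matrix polynomial $H$ by

$$H(e^{-\mathrm i\omega})=(1-\eta)e^{-2\mathrm ia\omega}\Big[I+\sum_i\chi_i(\omega)(M_i-I)\Big].$$

Its exponents lie between $a+1$ and $3a-1$. The bracket is a convex combination of contractions. Consequently,

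$$\|H(e^{-\mathrm i\omega})\|\le1-\eta,\qquad H(e^{-\mathrm i\omega_i})=(1-\eta)M_i,\qquad \|H\|_W\le1+4/n .$$

Take $\Pi=I$ and $\Psi=(I-H\Delta)^{-1}$. For $d\ge1$, the polynomial $(H\Delta)^d$ has degree less than $3ad$, and each coefficient has norm at most $(1-\eta)^d$. Therefore

$$\sum_ss\|\Psi_s\|\le\sum_{d\ge1}\frac{(3ad)^2}2(1-\eta)^d\le C_1:=\frac{9a^2}{\eta^3},$$

and we may take $C=1+C_1$.

Let $T=nC_1$ and $\varphi(t)=\max\{0,1-|t-T|/T\}$. Choose the source

$$f_t=\varphi(t)\sum_i\cos(\omega_i(t-T))\,h_i .$$

In $y_t=\sum_s\Psi_sf_{t-s}$, replace $\varphi(t-s)$ by $\varphi(t)$. Since $\varphi$ is $1/T$-Lipschitz, this changes the sum by at most $nC_1/T=1$. The matrix $\Psi(e^{-\mathrm i\omega_i})=(I-M_i\tilde\Delta)^{-1}$ is real and maps $h_i$ to $M_iQ_i\mathbf e_i$. Thus

$$\Big\|y_t-\varphi(t)\sum_i\cos(\omega_i(t-T))\,M_iQ_i\mathbf e_i\Big\|\le1\qquad\text{for all }t .\tag{12}$$

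*Part c: The gap.* By Part a and (12), $\|y_t\|\le\alpha/\eta+nR+1$ for every $\Delta$ and $t$. Hence $\varrho_k\le2\alpha/\eta$ for all $k$.

Now let $\mathcal I$ be a maximum independent set, and take $\Delta=\sum_{i\in\mathcal I}\mathbf e_ih_i^\top$. This is a contraction, because these $h_i$ are orthonormal. For $i\in\mathcal I$ we have $Q_i\mathbf e_i=\mathbf e_i/\eta$, so $i$ is resonant. By Part a and maximality, no other vertex is resonant. Hence (12) gives $\|y_T\|\ge\sqrt\alpha/\eta-nR-1$. For $\Delta=0$, we have $\|y_T\|\le n$. It follows that

$$\varrho_T\ge\frac{\sqrt\alpha}{4\eta}.$$

Apply Lemma 4 with $m=2T$ and $\varepsilon=1/n$. Then $\theta\le1+5/n\le\bar\theta$ and $n_x=O(n^{34})$. For large $n$, the two cases of (F3) give (9) with $\gamma=n^{0.35}/9$, which exceeds $n_x^{1/100}$. ∎

### D. The threshold

Let $\gamma^*(\bar\theta)$ be the infimum of the constants $\gamma\ge1$ for which some polynomial-time law is $\gamma$-efficient on all instances with $\theta\le\bar\theta$ and no online noise. Set $\gamma^*(\bar\theta)=\infty$ if there is no such constant.

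**Theorem 3.** Suppose that P ≠ NP, and let $\bar\theta>0$. Then

$$\gamma^*(\bar\theta)<\infty\quad\text{if and only if}\quad\bar\theta<1 .$$

More precisely, there is an absolute constant $c_0>0$ such that, for $\bar\theta<1$,

$$\max\Bigg\{\sqrt2,\ \frac{c_0}{\sqrt{1-\bar\theta}\,\big(\log\frac2{1-\bar\theta}\big)^{3/2}}\Bigg\}\le\gamma^*(\bar\theta)\le\frac{3\sqrt3}{1-\bar\theta}.$$

For $\bar\theta>1$, no polynomial-time law is even $n_x^{1/100}$-efficient. All the lower bounds hold for instances with zero planned input, $\Omega$ a multiple of the identity, and all consistent plants Schur stable.

*Proof.* The upper bound is Theorem 1, and the bound $\sqrt2$ is Lemma 5. For $\bar\theta$ close to one, apply Lemma 6 with the largest even $q$ satisfying $4q+2\le1/(1-\bar\theta)$. Decreasing $c_0$ extends the resulting bound to all $\bar\theta<1$. This bound diverges as $\bar\theta\uparrow1$, and $\gamma^*$ is nondecreasing. Hence $\gamma^*(\bar\theta)=\infty$ for $\bar\theta\ge1$. The remaining claims follow from Lemmas 7 and 4. ∎

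**Remark 2.** In (9), the first case holds for every horizon, as does the bound on the loop gain. We may therefore take $L=\lceil k_0^{1/\varepsilon}\rceil$ for any fixed $\varepsilon\in(0,1)$. The lower bounds then exclude even laws that only guarantee $\tau^*(\delta/\gamma)^\varepsilon\le\tau\le\tau^*(\delta)$.

**Remark 3** (*Online noise*). Restrict the data to $\operatorname{cond}(F_x)\le\bar c$ for a fixed $\bar c\ge1$, and allow arbitrary $\bar n$ and $\bar w$. Theorem 1 gives a constant factor for every $\bar\theta<1$. The instances of Lemma 7 have $\operatorname{cond}(F_x)=1$, so unless P = NP there is no constant factor for $\bar\theta>1$. The transition is again at $1$, although the endpoint is not settled for this class.

**Remark 4** (*Novelty*). Constant-factor guarantees in robust control go back to the matrix cube theorem [18], which concerns affine uncertainty. The classical hardness results for the structured singular value [19], [20] use many independent uncertainty blocks. Here there is one full block, for which the stability radius has an explicit formula [21], and the difficulty comes from its repetition in time.

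Lemmas 1 and 3, the facts (F1)–(F3), and the peak-to-peak small-gain estimate for $\Gamma_k$ [22] are prior work. Lemma 5 is a direct transfer of (F1). To our knowledge, the two-sided use of (4) in Lemma 2, the reductions in Lemmas 4, 6 and 7, and the resulting threshold are new.

## V. Numerical Example

The following example, evaluated in closed form, shows what is gained by keeping the plant fixed along the trajectory. Take the scalar data $x^p=(0,1,1)$ and $u^p=(1,0)$, with $\Omega=\epsilon^2$ and no online noise. Then $\hat A=\hat B=1$, $E=\epsilon$, $F=I$ and $\theta=\epsilon L$.

Let $\zeta=1$ and $u_t=-2(-1)^t$. The prediction is $\hat x_t=(-1)^t$, and $z_t=(-1)^t(1,-2)^\top$. Consecutive terms of $\mathcal L_t$ cancel, so

$$\hat\phi_k=\sqrt5\,\epsilon,\qquad \Gamma_k=(1+\epsilon)^{k-1},\qquad b_k=\sqrt5\,\epsilon(1+\epsilon)^{k-1}.$$

A bound that allows the model to change within $\Sigma$ at every step must cover $A_t=1$, $B_t=1\pm(-1)^t\epsilon$. These two sequences produce the errors $\mp2\epsilon t$. Any such bound is therefore at least $2\epsilon k$, which exceeds $b_k$ by a factor of order $k$ whenever $\epsilon k\le1$.

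For $\epsilon=10^{-3}$, $L=500$ and $\delta=4\cdot10^{-3}$, we have $\theta=0.5$ and $b_{500}<3.7\cdot10^{-3}$. Law (7) sleeps for $500$ steps. A law based on time-varying models can sleep for at most $2$.

## VI. Conclusions

For linear plants described by noisy input-state data, the loop gain $\theta$ marks a computational threshold for self-triggered control. Below $1$, a semidefinite law matches the ideal sleeping time up to a factor in the tolerance that is independent of the dimension and the horizon. Without online noise, and unless P = NP, the best such factor is finite exactly when the bound on the loop gain is below $1$.

The exponent with which this factor diverges lies between $1/2$ and $1$ and is not determined here. The numerical constants have not been optimized. The lower bounds are worst-case statements in growing dimension, and the benchmark does not update the model from online samples. Input-output data and online learning are natural next cases.
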